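\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{asN}{Assumption N (noise envelope)}
\newtheorem*{asP}{Assumption P (population smoothness)}
\newtheorem*{asE}{Assumption E (expected smoothness)}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\BG}{\textsf{BG}-0}
\newcommand{\NMIX}{\textsf{NMIX}}
\newcommand{\Lsym}{\mathcal L^*_{\rm sym}(\alpha)}

\title{\textbf{The Price of Growing Noise: Minimax Complexity of
Nonconvex Optimization under Generalized Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
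\maketitle

\begin{abstract}
Under Blum--Gladyshev (\BG) noise and expected $\alpha$-symmetric generalized
smoothness, Upadhyay, Fazla and Hashemi find an $\eps$-stationary point with
$\Ocal(\eps^{-(4+\alpha)})$ stochastic gradients, and they ask whether
$\Ocal(\eps^{-4})$ is possible. We show that it is not, even if the noise
bound and the smoothness condition hold for every sample. This is one case of
a general result. We prove matching upper and lower bounds for every
nondecreasing noise envelope, every concave smoothness modulus, and every
moment order $p\in(1,2]$, under either population or expected smoothness. One
normalized method attains all these bounds. It draws one sample per iteration,
needs no initial batch, and is given only a horizon and a travel radius.
Under \BG\ and expected smoothness the complexity is
$\Theta(L_1B^{1+\alpha}\Delta^{2+\alpha}\eps^{-(4+\alpha)})$ for small $\eps$,
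with absolute constants. If the variance is bounded only at the starting
point, it is $\Theta(\eps^{-2-2/(1-\alpha)})$ for $\alpha<1$ and
$\exp(\Theta(L_1\Delta/\eps))$ for $\alpha=1$.
\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}f(x),\qquad f(x)=\E_\xi[f(x;\xi)],\qquad
 f(x^0)-\inf f\le\Delta,
\end{equation}
and count the stochastic first-order oracle (SFO) calls needed to produce
$\widehat x$ with $\E\|\nabla f(\widehat x)\|\le\eps$.

With bounded variance, the answer is $\Theta(\eps^{-4})$ for smooth $f$ and
$\Theta(\eps^{-3})$ under mean-square smoothness (\textsf{MSS})
\cite{arjevani,fang}. The \BG\ model \cite{blum,gladyshev,alacaoglu} permits
variance $G^2+B^2\|x-x^0\|^2$, and the answers become $\Theta(\eps^{-6})$ and
$\Theta(\eps^{-4})$ \cite{fazla}. Upadhyay, Fazla and Hashemi \cite{source}
combined \BG\ with the classes $\Lsym$ and $\E\Lsym$ of \cite{chen}, in which
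the curvature may be as large as $L_0+L_1\|\text{gradient}\|^\alpha$. They
obtained $\Ocal(\eps^{-6})$ on the first class with normalized momentum
(\textsf{NSGDM}), and $\Ocal(\eps^{-(4+\alpha)})$ on the second with
normalized STORM (\textsf{NSTORM}). They attributed the extra $\alpha$ to the
coupling of noise and curvature, conjectured that variance reduction cannot
avoid this coupling, and left the optimal exponent open.

\textbf{Why an extra $\alpha$?} Here is the heuristic that our theorems make
precise. A slope of size $\eps$ can persist over a distance $R=\Delta/\eps$.
If the noise at that distance is $s$, estimating one gradient costs
$(s/\eps)^2$ samples. Sample gradients there have size $s$, so they may have
curvature $\ell(s)=L_0+L_1s^\alpha$. An estimate can then be reused only over
a distance $s/\ell(s)$, and the total cost is $(s/\eps)^2(1+R\ell(s)/s)$.
For $s=BR$ this is of order $\eps^{-(4+\alpha)}$.

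\textbf{Beyond \BG.} The calculation does not need linear growth of the noise.
Moreover, expected smoothness itself limits the growth, through the equation
$\phi'=\ell(\phi)$. The noise level that decides the complexity turns out to be
the smaller of $\phi$ and the assumed envelope.

\subsection{Contributions}
\begin{itemize}[leftmargin=*,label={}]
\item \textbf{Q1. Is the exponent $4+\alpha$ optimal?}

Yes, among all randomized algorithms. The lower bound holds even when every
sample loss lies in $\Lsym$ and the \BG\ bound holds for every sample
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:bg}).

\item \textbf{Q2. Can the upper bounds still be strengthened?}

Yes. Theorem~\ref{thm:upper} covers all six regimes of
\cite[Theorems 1 and 2]{source} with one method and under weaker assumptions.
It removes the initial batch and the $L_1$-dependent stepsize restrictions,
and for small $\eps$ it has the optimal dependence on $L_0,L_1,B,G,\Delta$.

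\item \textbf{Q3. Is a growth condition such as \BG\ needed?}

Not under expected smoothness. We determine the complexity for every
envelope, including one that is infinite away from $x^0$, and for noise of
infinite variance (Corollary~\ref{cor:growth}).

\item \textbf{Q4. Can the travel radius be chosen automatically?}

Not from the budget and the observations alone. A method that attains the
rate $T^{-1/3}$ under bounded variance and \textsf{MSS} has error
$\Omega(T^{-1/6})$ under \BG\ and \textsf{MSS}, where $T^{-1/4}$ is optimal
(Proposition~\ref{prop:adapt}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{SFO complexity under distance-dependent noise with finite variance.
The lower bounds in the second row are inherited from the first.}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Noise & Smoothness & Upper bound & Lower bound\\
\midrule
\cite{fazla} & \BG & smooth; \textsf{MSS} & $\eps^{-6}$; $\eps^{-4}$
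 & $\eps^{-6}$; $\eps^{-4}$\\
\cite{source} & \BG & $\Lsym$; $\E\Lsym$ & $\eps^{-6}$; $\eps^{-4-\alpha}$
 & $\eps^{-6}$; $\eps^{-4}$\\
\midrule
This paper & \BG & $\Lsym$; $\E\Lsym$ & $\eps^{-6}$; $\eps^{-4-\alpha}$
 & matching in all parameters\\
This paper & bounded at $x^0$ & $\E\Lsym$, $\alpha<1$
 & $\eps^{-2-2/(1-\alpha)}$ & $\eps^{-2-2/(1-\alpha)}$\\
This paper & bounded at $x^0$ & $\E\Lsym$, $\alpha=1$
 & $e^{\Ocal(L_1\Delta/\eps)}$ & $e^{\Omega(L_1\Delta/\eps)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Distance-dependent noise.} The closest work is \cite{source}, from
which we take the use of normalization to confine the trajectory. Fazla et
al.\ \cite{fazla} introduced the device of forcing an algorithm to travel a
distance of order $\Delta/\eps$ before a hard instance is switched on. We use
it too. Wu \cite{wu} showed that plain SGD is optimal for smooth objectives
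under \BG, including the dependence on the parameters. Neither \cite{fazla}
nor \cite{wu} treats generalized smoothness.

\textbf{Generalized smoothness and lower bounds.} Gradient-dependent
curvature was studied in \cite{zhang,chen}, and general moduli in \cite{li}.
Our chain descends from \cite{carmon,arjevani}, as do the soft projection and
the localization of the noise at one link. Spreading each hidden direction
over all samples, so that each sample is smooth, is the dense weak hiding idea
of Peng, Tang and Jia \cite{peng}. Liang and Luo \cite{liang} found the
complexity of $(L_0,L_1)$-smooth objectives under uniform noise moments. They
also used large linear terms of mean zero to make the components of a finite
sum $(L_0,L_1)$-smooth. Our noise ramp is a distance-dependent version of that
idea. It has to be built up gradually, within both the envelope and the
smoothness condition.

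\textbf{Momentum, variance reduction and adaptivity.} Our estimators are
restarted forms of momentum \cite{mehta} and STORM \cite{storm}. For uniform
heavy-tailed noise and standard smoothness, Fradin et al.\ \cite{fradin} give
tight bounds, and Jiang \cite{jiang} attains them adaptively; see also
\cite{jiangetal}. Running many normalized estimators along one trajectory and
mixing them by online learning is the design of \cite{jiang}. We change the
mixing rule and the priority of the estimators to handle gradient-dependent
curvature. We also fix the radius in advance, because
Proposition~\ref{prop:adapt} shows that the data-driven choice in \cite{jiang}
cannot be optimal under \BG.

\section{Preliminaries}
\textbf{Notation.} Vector norms are Euclidean and matrix norms are operator
norms. Fix $p\in(1,2]$, put $q=p/(p-1)$, and write
$\|Y\|_p=(\E_\xi\|Y\|^p)^{1/p}$. Constants $c,C>0$ are absolute, and
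$c_p,C_p>0$ depend only on $p$. We set $0/0=0$. The functions $f$ and
$f(\cdot\,;\xi)$ are continuously differentiable.

\textbf{Problem Formulation.} We use the multi-point protocol of
\cite{arjevani}. In each round the algorithm chooses at most $K$ points. A
fresh $\xi$ is drawn, and the algorithm receives $f(x;\xi)$ and
$\nabla f(x;\xi)$ at each chosen point. Each point costs one SFO call. The
algorithm may be randomized and may output any point.

\textbf{Assumptions.} Let $\sigma:[0,\infty)\to[0,\infty]$ be nondecreasing
with $\sigma(0)<\infty$. Let $\ell:[0,\infty)\to(0,\infty)$ be continuous,
nondecreasing and concave.

\begin{asN}
For all $x$, $\E_\xi\nabla f(x;\xi)=\nabla f(x)$ and
$\|\nabla f(x;\xi)-\nabla f(x)\|_p\le\sigma(\|x-x^0\|)$.
\end{asN}
\begin{asP}
For all $x,y$,
\[
 \|\nabla f(y)-\nabla f(x)\|\le\|y-x\|\,
 \ell\Big(\max_{w\in[x,y]}\|\nabla f(w)\|\Big).
\]
\end{asP}
\begin{asE}
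For all $x,y$,
\[
 \|\nabla f(y;\xi)-\nabla f(x;\xi)\|_p\le\|y-x\|\,
 \Big\|\ell\Big(\max_{w\in[x,y]}\|\nabla f(w;\xi)\|\Big)\Big\|_p<\infty .
\]
\end{asE}

For $p=2$ and $\sigma(r)=\sqrt{G^2+B^2r^2}$, Assumption N is \BG. For $p=2$
and $\ell(v)=L_0+L_1v^\alpha$, Assumptions P and E are $\Lsym$ and $\E\Lsym$.
We state the finiteness in E explicitly because the inequality is empty
without it. Under P we take $\sigma$ to be finite.

Put $\kappa(u)=\ell(u)/u$. By concavity, $\kappa$ is nonincreasing, $\ell$ is
subadditive, and
\begin{equation}\label{eq:ell}
 \ell(av)\le a\ell(v)\quad(a\ge1),\qquad
 \ell(v)\le\kappa(u)(u+v)\quad(u>0).
\end{equation}
Define $\phi$ by $\int_{\sigma(0)}^{\phi(r)}dv/\ell(v)=r$, so that
$\phi'=\ell(\phi)$ and $\phi(0)=\sigma(0)$. It is finite by \eqref{eq:ell}.
Our bounds are expressed through
\begin{align*}
 \cN_{\rm P}(r)&=(s/\eps)^q\,\big(1+r\kappa(\eps)\big),
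   & s&=\eps+\sigma(r),\\
 \cN_{\rm E}(r)&=(s/\eps)^q\,\big(1+r\kappa(s)\big),
   & s&=\eps+\min\{\sigma(r),\phi(r)\}.
\end{align*}
For ${\rm X}\in\{{\rm P},{\rm E}\}$, let $T^*_{\rm X}$ be the least number of
SFO calls with which some algorithm achieves
$\E\|\nabla f(\widehat x)\|\le\eps$ on every instance of \eqref{eq:problem},
in every dimension, that satisfies N and X.

\section{Normalized Mixing under Growing Noise}
The method \NMIX\ takes a radius $R$ and a horizon $T$ that is a power of two,
and sets $\gamma=R/T$. It keeps one estimator for each block length
$n\in\{1,2,4,\dots,T\}$ and each $b\in\{0,1\}$. With
$\eta_k=1/(1+(k\bmod n))$, this estimator is
\[
 v^k=\eta_k\nabla f(x^k;\xi^k)+(1-\eta_k)
 \Big[v^{k-1}+b\big(\nabla f(x^k;\xi^k)-\nabla f(x^{k-1};\xi^k)\big)\Big].
\]
The bracket is omitted when $\eta_k=1$. Thus $b=0$ gives momentum and $b=1$
gives STORM, restarted every $n$ steps. Number the estimators $1,\dots,I$ in
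nondecreasing order of $\min\{n,T/n\}$. An estimator of block length $n$ then
has index
\begin{equation}\label{eq:index}
 i\le4\big(1+\log_2\min\{n,T/n\}\big).
\end{equation}
Put $a_i^k=v_i^k/\|v_i^k\|$, $d_{I+1}^k=0$ and $\theta_i^0=1/2$. For
$k=0,\dots,T-1$, update
\[
 \NMIX:\qquad d_i^k=\theta_i^ka_i^k+(1-\theta_i^k)d_{i+1}^k
 \quad(i=I,\dots,1),\qquad x^{k+1}=x^k-\gamma d_1^k .
\]
Then draw $\xi^{k+1}$ and evaluate it at $x^k$ and $x^{k+1}$. With
$Y^k=\nabla f(x^k;\xi^{k+1})$, the weights take a projected AdaGrad step
\cite{duchi}:
\[
 g_i^k=\langle Y^k,a_i^k-d_{i+1}^k\rangle,\qquad
 \theta_i^{k+1}=\Pi_{[0,1]}\bigg(\theta_i^k+
 \frac{g_i^k}{(\sum_{t\le k}(g_i^t)^2)^{1/2}}\bigg).
\]
The output $\widehat x$ is uniform on $\{x^0,\dots,x^{T-1}\}$. All estimators
share the same $2T+1$ SFO calls.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption N holds, and run \NMIX\ with $R=4\Delta/\eps$. Then
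$\E\|\nabla f(\widehat x)\|\le\eps$ in each of the following cases.
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{Population smoothness.} P holds and
$T\ge C_p\,\cN_{\rm P}(4\Delta/\eps)$.
\item \textbf{Expected smoothness.} E holds, $\eps^2\le\ell(0)\Delta$, and
$T\ge C_p\,\cN_{\rm E}(12\Delta/\eps)$.
\end{enumerate}
\end{theorem}

\textbf{Discussion on Theorem~\ref{thm:upper}.} The proof is in
Appendix~\ref{app:upper}.

\noindent\textbullet\ \textit{What the method must know.} It does not use
$p$, $\sigma$ or $\ell$, nor which of P and E holds. The horizon can be
dropped at a constant cost: run $T=1,2,4,\dots$ from $x^0$ and report the last
completed run. If $\Delta$ is unknown, Theorem~\ref{thm:master} applies to any
$R$. Under \BG\ it gives the rates $T^{-1/6}$ and $T^{-1/(4+\alpha)}$ of
\cite{source} with $R=\gamma_0T^{1/6}$ and $R=\gamma_0T^{1/(4+\alpha)}$, for
every $\gamma_0>0$.

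\noindent\textbullet\ \textit{No logarithmic loss.} The cost of mixing has a
noise part and a gradient part. The first is affordable if the index $i$ is
$\Ocal(1+\log(T/n))$, and the second if it is $\Ocal(1+\log n)$. The two-ended
order \eqref{eq:index} gives both.

\noindent\textbullet\ \textit{Costs.} The method stores $\Ocal(\log T)$
vectors, whereas \textsf{NSGDM} and \textsf{NSTORM} store $\Ocal(1)$. Our
numerical constants are large, and we make no claim about practical
performance.

\section{Lower Bounds under Growing Noise}
\begin{theorem}[Lower bound]\label{thm:lower}
There are $c,c_p>0$ with the following property. Let
${\rm X}\in\{{\rm P},{\rm E}\}$, and suppose
$\ell(\eps)\le2\ell(0)$ and $\eps^2\le c\,\ell(0)\Delta$. For every $K$ and
every randomized algorithm with at most $c_p\,\cN_{\rm X}(c\Delta/\eps)$
rounds, some instance of \eqref{eq:problem} satisfying N and X has
\[
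 \mathbb P\big(\|\nabla f(\widehat x)\|\ge3\eps\big)\ge\tfrac12 .
\]
If $p=2$, the instance satisfies
$\|\nabla f(x;\xi)-\nabla f(x)\|\le\sigma(\|x-x^0\|)$ for every $x$ and $\xi$.
If $p=2$ and ${\rm X}={\rm E}$, every sample loss also satisfies P.
\end{theorem}

\begin{proposition}[The radius cannot be learned]\label{prop:adapt}
Let $p=2$, $\ell\equiv1$ and $\Delta=G=1$. Fix an algorithm with $T$ rounds.
For $B\in\{0,1\}$, let $e_B$ be its worst value of
$\E\|\nabla f(\widehat x)\|$ under E and \BG\ with parameter $B$. If
$e_0\le\eps\le1/8$, then $e_1\ge(64\eps\sqrt T)^{-1}-2\eps$.
\end{proposition}

\textbf{Discussion on Theorem~\ref{thm:lower}.} Both results are proved in
Appendix~\ref{app:lower}.

\noindent\textbullet\ \textit{The noise has two jobs.} One part hides the next
link of a chain. The other part carries no information and only makes sample
gradients large. This permits more curvature, so the links can be shorter.
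Under \BG\ the chain has order $\eps^{-\alpha}$ links, and each costs order
$\eps^{-4}$ rounds.

\noindent\textbullet\ \textit{Tightness.} For all sufficiently small $\eps$,
the two theorems give
\begin{equation}\label{eq:minimax}
 c_p\,\cN_{\rm X}(c\Delta/\eps)\le T^*_{\rm X}\le
 C_p\,\cN_{\rm X}(12\Delta/\eps).
\end{equation}
The sides differ only by constant factors in front and in the radius. For
power-law envelopes they are of the same order.

\section{Consequences for Blum--Gladyshev and Other Noise Models}
In this section $\ell(v)=L_0+L_1v^\alpha$ with $L_0,L_1>0$ and
$\alpha\in(0,1]$. The proofs are in Appendix~\ref{app:cor}.

\begin{corollary}[\BG]\label{cor:bg}
Under \BG, put $s=\eps+G+B\Delta/\eps$. For all $\eps$ below a threshold that
depends on the parameters, and with absolute implied constants,
\[
 T^*_{\rm P}=\Theta\Big(\frac{L_0\Delta s^2}{\eps^4}\Big),\qquad
 T^*_{\rm E}=\Theta\Big(\frac{s^2}{\eps^2}
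 +\frac{\Delta(L_0s+L_1s^{1+\alpha})}{\eps^3}\Big).
\]
In particular, if $B>0$ then
$T^*_{\rm E}=\Theta(L_1B^{1+\alpha}\Delta^{2+\alpha}\eps^{-(4+\alpha)})$.
\end{corollary}

For comparison, take $\alpha=1$ and optimize the stepsize in
\cite[Theorem 2(iii)]{source}. The coefficient of $\eps^{-5}$ is of order
$(L_1\Delta+\sqrt{B\Delta}+\sigma_0)^5$, where $\sigma_0^2$ is the variance at
$x^0$. Ours is $L_1\Delta(\sqrt{B\Delta})^4$. The constants in
\cite[Theorem 2(ii)]{source} involve $2^{(2-\alpha)/(1-\alpha)}$, while ours
are uniform in $\alpha$. Finally, \cite[Theorem 1(iii)]{source} leads to a
term $(L_1\Delta)^6\eps^{-6}$, while our leading term
$L_0B^2\Delta^3\eps^{-6}$ is free of $L_1$.

\begin{corollary}[Power growth, or no growth condition]\label{cor:growth}
Fix all parameters other than $\eps$, and let $\eps\to0$.
\begin{enumerate}[label=(\roman*),nosep]
\item Let $\sigma(r)=G+Br^\beta$ with $B,\beta>0$. Put
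$\bar\beta=\min\{\beta,1/(1-\alpha)\}$, with $\bar\beta=\beta$ if $\alpha=1$.
Then $T^*_{\rm P}=\Theta(\eps^{-q(1+\beta)-2})$ and
$T^*_{\rm E}=\Theta(\eps^{-q(1+\bar\beta)-1+(1-\alpha)\bar\beta})$.
\item Let $\sigma(0)=G$ and $\sigma(r)=\infty$ for $r>0$. Then
$T^*_{\rm E}=\Theta(\eps^{-q(2-\alpha)/(1-\alpha)})$ if $\alpha<1$, and
$\log T^*_{\rm E}=\Theta(L_1\Delta/\eps)$ if $\alpha=1$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
The extra $\alpha$ in the rate of \cite{source} belongs to the problem class,
and neither bounded noise nor samplewise smoothness removes it. More
generally, \eqref{eq:minimax} shows that the complexity is decided by the
noise that can build up over a distance of order $\Delta/\eps$. Our lower
bounds are high-dimensional and assume $\ell(\eps)\le2\ell(0)$. For uniform
noise and $(L_0,L_1)$-smooth objectives, the complementary range is covered by
\cite{liang}. We do not treat that range for general envelopes.

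\appendix
\section{Proofs for Normalized Mixing}\label{app:upper}
Write $m(x)=\|\nabla f(x;\xi)\|_p$. By \emph{the noise at $x$} we mean
$\|\nabla f(x;\xi)-\nabla f(x)\|_p$.

\subsection{Auxiliary inequalities}
\begin{lemma}[Local growth]\label{lem:local}
Under N and E, let $v\ge m(x)$ and
$D=\|\nabla f(y;\xi)-\nabla f(x;\xi)\|_p$. Then
\begin{equation}\label{eq:ode}
 \int_v^{v+D}\frac{dw}{\ell(w)}\le\|y-x\|.
\end{equation}
If the noise at $x$ is at most $u>0$, $\kappa=\kappa(u)$, and
$\kappa\|y-x\|\le1$, then
\begin{align}
 \|\nabla f(y)-\nabla f(x)\|&\le D\le
   4\kappa\|y-x\|\,(u+\|\nabla f(x)\|),\label{eq:local}\\
 f(y)&\le f(x)+\langle\nabla f(x),y-x\rangle
   +2\kappa\|y-x\|^2(u+\|\nabla f(x)\|).\label{eq:descent}
\end{align}
Under P, the outer inequality in \eqref{eq:local} and \eqref{eq:descent} hold
for every $u>0$ with $\kappa(u)\|y-x\|\le1$.
\end{lemma}
\begin{proof}
A supporting line of $\ell$ at a positive point has nonnegative slope and
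intercept. Minkowski's inequality, applied to the line at $\|Y\|_p$, gives
$\|\ell(\|Y\|)\|_p\le\ell(\|Y\|_p)$. This is trivial if $\|Y\|_p=0$.

Parametrize $[x,y]$ by arc length as $x_t$. Put $Y_t=\nabla f(x_t;\xi)$ and
$w(t)=v+\|Y_t-Y_0\|_p\ge\|Y_t\|_p$. By E, the map $t\mapsto Y_t$ is Lipschitz
into $L^p$, so $w$ is Lipschitz. Apply E on $[x_t,x_{t+h}]$ and let
$h\downarrow0$. Continuity and dominated convergence give
$w'(t)\le\|\ell(\|Y_t\|)\|_p\le\ell(w(t))$ almost everywhere. Integrating
proves \eqref{eq:ode}.

By \eqref{eq:ell} and \eqref{eq:ode},
$D\le(e^{\kappa\|y-x\|}-1)(u+v)\le2\kappa\|y-x\|(u+v)$. Taking
$v=u+\|\nabla f(x)\|$ and using Jensen's inequality gives \eqref{eq:local}.
Integration along the segment gives \eqref{eq:descent}. Finally, P is E for
the exact oracle, whose noise is zero.
\end{proof}

\begin{lemma}[Smoothness limits the noise]\label{lem:implicit}
Under N and E, let $R=4\Delta/\eps$ and $\eps^2\le\ell(0)\Delta$. If
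$\|x-x^0\|\le R$, then the noise at $x$ is at most $4\phi(3R)$.
\end{lemma}
\begin{proof}
Let $u=\phi(R)\ge\sigma(0)+\ell(0)R\ge\max\{\sigma(0),\eps\}$ and
$h=\|\nabla f(x^0)\|$. Apply \eqref{eq:descent} to a steepest-descent step of
length $1/(4\kappa(u))$ from $x^0$. It gives $\Delta\ge(h-u)/(8\kappa(u))$, so
$h\le u+2R\ell(u)$. Since $\phi'\ge\ell(u)$ on $[R,2R]$,
\[
 m(x^0)\le u+h\le2\big(u+R\ell(u)\big)\le2\phi(2R).
\]
Also $\ell(2w)\le2\ell(w)$ implies
$\int_{2\phi(2R)}^{2\phi(3R)}dw/\ell(w)\ge R$. Hence \eqref{eq:ode}, with
$v=2\phi(2R)$, gives $m(x)\le2\phi(3R)$. The noise at $x$ is at most $2m(x)$.
\end{proof}

The next two lemmas are standard, and we include their short proofs. The
first is a von Bahr--Esseen inequality, in the form of \cite[Lemma 1]{jiang}.

\begin{lemma}[Martingale moments]\label{lem:mart}
Martingale differences $Z_t\in\R^d$ satisfy
$\E\|\sum_tZ_t\|\le2(\sum_t\E\|Z_t\|^p)^{1/p}$.
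\end{lemma}
\begin{proof}
Let $a$ be fixed, $Z$ centered, and $Z'$ an independent copy of $Z$. Jensen's
inequality, symmetry and the parallelogram law give
\[
 \E\|a+Z\|^p\le\E\|a+Z-Z'\|^p\le\E\big(\|a\|^2+\|Z-Z'\|^2\big)^{p/2}
 \le\|a\|^p+2^p\E\|Z\|^p.
\]
Apply this conditionally to each increment, and use Jensen's inequality again.
\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
Let $V=(\sum_{k<T}\|Y^k\|^2)^{1/2}$. For every $i$,
$\sum_{k<T}\langle Y^k,a_i^k-d_1^k\rangle\le3iV$.
\end{lemma}
\begin{proof}
Fix a level $l$, and put $A_k=(\sum_{t\le k}(g_l^t)^2)^{1/2}$ and $A_{-1}=0$.
All directions have norm at most one, so $A_k\le2V$. For $\theta\in[0,1]$,
nonexpansiveness of the projection gives
\[
 g_l^k(\theta-\theta_l^k)\le\frac{A_k}2
 \big[(\theta-\theta_l^k)^2-(\theta-\theta_l^{k+1})^2\big]
 +\frac{(g_l^k)^2}{2A_k}.
\]
The last term is at most $A_k-A_{k-1}$. Summation by parts yields
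$\sum_kg_l^k(\theta-\theta_l^k)\le\frac32A_{T-1}\le3V$. The left side is
$\sum_k\langle Y^k,a_l^k-d_l^k\rangle$ for $\theta=1$, and
$\sum_k\langle Y^k,d_{l+1}^k-d_l^k\rangle$ for $\theta=0$. Add the first
inequality at $l=i$ to the second at each $l<i$.
\end{proof}

\subsection{Master bound}
\begin{theorem}[Master bound]\label{thm:master}
Let $R,\eps>0$. Suppose N holds, and the noise is at most $s$ on
$\{\|x-x^0\|\le R\}$, where $s\ge\eps$. Put $u=\eps$ under P, or $u=s$ under
E, and let $\kappa=\kappa(u)$. If
$T\ge3200\,(1500\,qs/\eps)^q(1+\kappa R)$, then \NMIX\ satisfies
\[
 \E\|\nabla f(\widehat x)\|\le\frac{2\Delta}R+\frac\eps2 .
\]
\end{theorem}
\begin{proof}
Steps have length at most $R/T$, so all iterates lie in the ball. Put
$h_k=\|\nabla f(x^k)\|$ and $S=\sum_{k<T}\E h_k<\infty$. Let $\cF_k$ be
generated by $\xi^0,\dots,\xi^{k-1}$. Then $x^k$ is $\cF_k$-measurable, and
$a_i^k,d_i^k$ are $\cF_{k+1}$-measurable.

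Let $n$ be the least power of two with $n\ge(1500\,qs/\eps)^q$, and let
$\delta=1/400$. Since $q\ge2$,
\begin{equation}\label{eq:n}
 2^{23}\le n\le T,\qquad sn^{-1/q}\le\frac{\eps}{1500q},\qquad
 4\kappa\gamma n\le\delta.
\end{equation}
Let $i$ index the estimator of block length $n$ with $b=0$ under P, or $b=1$
under E. Put $e^k=v_i^k-\nabla f(x^k)$.

\paragraph{Step 1: variation within a block.} Split $\{0,\dots,T-1\}$ into
consecutive blocks of length $n$. For $t,k$ in one block, \eqref{eq:local} and
\eqref{eq:n} give
\begin{equation}\label{eq:block}
 \|\nabla f(x^t)-\nabla f(x^k)\|\le\delta(u+h_k),\qquad u+h_t\le2(u+h_k).
\end{equation}

\paragraph{Step 2: estimator error.} Let $k$ be the $j$th index of a block
that starts at $k_0$, and put $\zeta^t=\nabla f(x^t;\xi^t)-\nabla f(x^t)$.
Under P,
\[
 je^k=\sum_{t=k_0}^k\big[\zeta^t+\nabla f(x^t)-\nabla f(x^k)\big].
\]
Lemma~\ref{lem:mart} and \eqref{eq:block} give
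$\E\|e^k\|\le2sj^{-1/q}+\delta(\eps+\E h_k)$.

Under E, put $Z^t=\zeta^t-(\nabla f(x^{t-1};\xi^t)-\nabla f(x^{t-1}))$. For
$j\ge2$ the update reads $je^k=(j-1)e^{k-1}+\zeta^k+(j-1)Z^k$. Hence
\[
 je^k=\sum_{t=k_0}^k\zeta^t+\sum_{t=k_0+1}^k(t-k_0)Z^t .
\]
Given $\cF_t$, the vector $Z^t$ is centered. By \eqref{eq:local} and
\eqref{eq:block}, its conditional $L^p$ norm is at most
$8\kappa\gamma(s+h_t)\le(4\delta/n)(s+h_{k_0})$. The last bound is
$\cF_{k_0}$-measurable. Lemma~\ref{lem:mart}, applied given $\cF_{k_0}$,
therefore yields
\[
 \E\|e^k\|\le2sj^{-1/q}+8\delta n^{-1/q}(s+\E h_{k_0})
 \le2sj^{-1/q}+16\delta(\eps+\E h_k),
\]
where we used \eqref{eq:block} and \eqref{eq:n}. So the last bound holds in
both cases. Now $\sum_{j\le n}j^{-1/q}\le2n^{1-1/q}$, and
$\langle\nabla f(x^k),a_i^k\rangle\ge\|v_i^k\|-\|e^k\|\ge h_k-2\|e^k\|$. Thus
\begin{equation}\label{eq:expert}
 S\le\sum_k\E\langle\nabla f(x^k),a_i^k\rangle+8Tsn^{-1/q}
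 +32\delta(T\eps+S).
\end{equation}

\paragraph{Step 3: cost of mixing.} Let $S_l$ be the sum of $h_k$ over block
$l$. Using \eqref{eq:block} with the index $k$ that minimizes $h_k$ in the
block, we get $h_t\le u+2S_l/n$ throughout that block. Since $p\le2$ and
$u\le s$,
\[
 V\le\Big(\sum_k\|Y^k-\nabla f(x^k)\|^p\Big)^{1/p}+u\sqrt T
 +\frac2{\sqrt n}\sum_lS_l,
 \qquad \E V\le2sT^{1/p}+\frac{2S}{\sqrt n}.
\]
By \eqref{eq:index} and \eqref{eq:n},
$6i/\sqrt n\le24(1+\log_2n)/\sqrt n\le1/4$. For $t\ge0$ we have
$(1+t)2^{-t/q}\le q/\ln2$, so \eqref{eq:index} also gives
$6i(T/n)^{-1/q}\le36q$. Since $\E[Y^k\mid\cF_{k+1}]=\nabla f(x^k)$,
Lemma~\ref{lem:mix} implies
\begin{equation}\label{eq:regret}
 \sum_k\E\langle\nabla f(x^k),a_i^k-d_1^k\rangle\le36qTsn^{-1/q}+S/4.
\end{equation}

\paragraph{Step 4: descent.} By \eqref{eq:n},
$2\kappa\gamma(u+h_k)\le\delta(\eps+h_k)$. Summing \eqref{eq:descent} along
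the trajectory gives
\[
 \sum_k\E\langle\nabla f(x^k),d_1^k\rangle\le\Delta/\gamma+\delta(T\eps+S).
\]
Combine this with \eqref{eq:expert}, \eqref{eq:regret} and \eqref{eq:n}:
\[
 S\le\frac{T\Delta}R+\Big(\frac14+33\delta\Big)S
 +\Big(33\delta+\frac{40}{1500}\Big)T\eps
 \le\frac{T\Delta}R+\frac S2+\frac{T\eps}4 .
\]
The claim follows because $\E\|\nabla f(\widehat x)\|=S/T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
With $R=4\Delta/\eps$, the bound in Theorem~\ref{thm:master} equals $\eps$.
For (i), take $s=\eps+\sigma(R)$. For (ii), Lemma~\ref{lem:implicit} allows
$s=4(\eps+\min\{\sigma(3R),\phi(3R)\})$. Since $\kappa(\cdot)$ is
nonincreasing, $(s/\eps)^q(1+R\kappa(s))\le4^q\cN_{\rm E}(3R)$. \qed

\section{Proofs for the Lower Bounds}\label{app:lower}
The notation introduced here is local to this appendix. We take $x^0=0$.

\subsection{A chain with smooth samples}
Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on
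$(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $M,n\ge1$ be integers, let
$\pi\in(0,1]$, and let $D$ be a multiple of $n$. Split the coordinates of
$\R^D$ into $n$ equal groups, with coordinate projections $P_1,\dots,P_n$.
The instance hides unit vectors $\mu_1,\dots,\mu_M\in\{\pm D^{-1/2}\}^D$.

A sample is a triple $\xi=(J,b,\varsigma)$ of independent variables. Here $J$
is uniform on $\{1,\dots,n\}$, $b$ is Bernoulli$(\pi)$, and $\varsigma$ is a
uniform sign. Put
\[
 w_i=(bn/\pi)P_J\mu_i,\qquad W=\|w_i-\mu_i\|.
\]
Then $\E w_i=\mu_i$, and $W$ does not depend on $i$. If $\pi=1$, then
$W=\sqrt{n-1}$. If $n=1$, then $\|W\|_p\le1+\pi^{-1/q}$. Given a noise level
$\nu\ge0$, choose
\[
 (n,\pi)=\begin{cases}(1,1),&\nu<2,\\
 (\lceil\nu^2\rceil,1),&\nu\ge2,\ p=2,\\
 (1,(2/\nu)^q),&\nu\ge2,\ p<2.\end{cases}
\]
In every case,
\begin{equation}\label{eq:W}
 \|W\|_p\le\nu,\qquad n/\pi\ge\max\{1,\nu/2\}^q,\qquad
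 W\text{ is constant if }p=2.
\end{equation}

For $z=(z_1,\dots,z_M)\in(\R^D)^M$, put $\rho(z_i)=z_i/\sqrt{1+\|z_i\|^2}$,
$y_i=\langle\mu_i,\rho(z_i)\rangle\in(-1,1)$, and $y_0=1$. Define
\begin{align*}
 H(z)&=-2\sum_{i=1}^M\Psi(y_{i-1})(1+y_i),&
 V_i&=\sum_{j\ge i}\Psi(2y_j)^2,\\
 Q(z;\xi)&=-2\sum_{i=1}^M\omega_i\langle w_i-\mu_i,\rho(z_i)\rangle,&
 \omega_i&=\Psi(y_{i-1})\big(1-\Psi(V_i)\big).
\end{align*}
Let $U_i$ be the open set $\{z:y_j<1/8\text{ for all }j\ge i\}$. Note that
$U_1\subset\dots\subset U_M$.

\begin{lemma}[Properties of the chain]\label{lem:chain}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $-4M\le H\le0$, $\|\nabla H\|\le C\sqrt M$, and $\|\nabla^2H\|\le C$.
\item $\E_\xi Q=0$, and $|Q|$, $\|\nabla Q\|$, $\|\nabla^2Q\|$ are at most
$CW$.
\item $\|\nabla H(z)+z\|\ge1/3$ on $U_M$.
\item On $U_i$, $H+Q$ agrees with a smooth function on $(\R^D)^M$ that is
determined by $\xi$, $\mu_1,\dots,\mu_{i-1}$ and $w_i$.
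\end{enumerate}
\end{lemma}
\begin{proof}
The Jacobian of $\rho$ is $(I-\rho\rho^\top)/\sqrt{1+\|z_i\|^2}$. It has norm
at most one, and its derivative is bounded by an absolute constant. Each $y_i$
depends only on its own block. Hence, for any $C^2$ function $F$ of $y$,
\begin{equation}\label{eq:chainrule}
 \|\nabla_zF\|\le\|\nabla_yF\|,\qquad
 \|\nabla_z^2F\|\le\|\nabla_y^2F\|+C\|\nabla_yF\|_\infty .
\end{equation}

(i) Each summand of $H$, with its factor $-2$, lies in $[-4,0]$. As a function
of $y$, $H$ has bounded partial derivatives and a tridiagonal Hessian with
bounded entries. Apply \eqref{eq:chainrule}.

(ii) The mean vanishes because $\E w_i=\mu_i$. The weight $\omega_i$ is
supported in the closed set $\{y_{i-1}\ge1/4,\ V_i\le1/2\}$. These sets are
disjoint, since $y_{l-1}\ge1/4$ forces $V_i\ge1$ for all $i<l$. So near any
point at most one summand of $Q$ is nonzero. On the $i$th set,
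$\|\nabla_yV_i\|^2\le CV_i\le C$, and $\nabla_y^2V_i$ is diagonal with bounded
entries. By \eqref{eq:chainrule}, $\omega_i$ has bounded gradient and Hessian
in $z$. The factor $\langle w_i-\mu_i,\rho(z_i)\rangle$ and its first two
derivatives are at most $CW$ in norm. The product rule gives the claim.

(iii) Let $i\ge1$ be the first index with $y_i\le1/2$. Then
$A:=-\partial H/\partial y_i\ge2\Psi(y_{i-1})=2$. With
$\tau=\sqrt{1+\|z_i\|^2}$, the $i$th block $g$ of $\nabla H(z)+z$ satisfies
\[
 g=z_i-\frac A\tau\big(\mu_i-y_i\rho(z_i)\big),\qquad
 -\langle g,\mu_i\rangle=\frac A\tau(1-y_i^2)-\tau y_i .
\]
If $y_i\le-1/2$, the last expression is at least $1/2$. If $|y_i|\le1/2$ and
$\|z_i\|\le1$, it is at least $\sqrt2/4$. In the remaining case,
$|y_i|\le1/2$ and $\|z_i\|>1$. The part of $\mu_i$ orthogonal to $z_i$ then
has squared norm $1-y_i^2/\|\rho(z_i)\|^2\ge1/2$, so
$A/\tau\le\sqrt2\|g\|$. Also $\|\mu_i-y_i\rho(z_i)\|\le1$, so
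$\|g\|\ge1-A/\tau$. Hence $\|g\|\ge1/(1+\sqrt2)$.

(iv) On $U_i$ we have $\Psi(y_j)=\Psi(2y_j)=0$ for $j\ge i$. The summands of
$H$ and $Q$ with index above $i$ vanish. The two summands of index $i$ add up
to $-2\Psi(y_{i-1})(1+\langle w_i,\rho(z_i)\rangle)$. In the summands of index
$l<i$, the sum $V_l$ may be stopped at $i-1$. The resulting formula defines
the required function.
\end{proof}

\begin{lemma}[Slow progress]\label{lem:hide}
Let the $\mu_i$ be independent and uniform. Suppose that each point $x$ has a
chain component $z$. Suppose that, for each $i$, the oracle's answer at points
with $z\in U_i$ is a fixed function of $x$, $\xi$, $\mu_1,\dots,\mu_{i-1}$ and
$w_i$. If $N\le Mn/(1024\pi)$ and $D\ge512\ln(4M(NK+1))$, then the output of
any $N$-round algorithm has $z\in U_M$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Treat the output as a query in round $N+1$. Let $k=\lceil n/256\rceil$. Let
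$A_t$ count the rounds before $t$ that have $b=1$, and put
$i_t=1+\lfloor A_t/k\rfloor$. By Markov's inequality,
$\mathbb P(i_{N+1}>M)\le\pi N/(Mk)\le1/4$. Fix the algorithm's seed and a
sample sequence with $i_{N+1}\le M$. Both are independent of the $\mu_i$.

Consider the simulated run in which round $t$ is answered by the formula for
$U_{i_t}$, wherever the queries lie. Since $w_i=0$ when $b=0$, the queries of
round $t$ depend only on $\mu_1,\dots,\mu_{i_t-1}$ and on at most $k-1$ fixed
groups of coordinates of $\mu_{i_t}$. Fix such a query and an index
$j\ge i_t$. The exposed coordinates contribute at most $\sqrt{(k-1)/n}<1/16$
to $y_j$. Given all exposed coordinates, the rest of $y_j$ is a Rademacher sum
whose squared coefficients total at most $1/D$. By Hoeffding's inequality it
exceeds $1/16$ with probability at most $e^{-D/512}$.

By a union bound, with probability at least $3/4$ every query of every round
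$t$ lies in $U_{i_t}$. On that event the true run equals the simulated run, by
induction on $t$. The output is thus in $U_M$ with probability at least
$9/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Step 1: travel and scaling.} Let $r=\Delta/(70\eps)$ and
$\lambda=r/M$, and write $x=(t,\lambda z)\in\R\times(\R^D)^M$. Put
$\chi(v)=\Psi(v-2)$ and $\Gamma(v)=\int_0^v(\Psi(w-3)-1)\,dw$. For a Lipschitz
function $a\ge0$ chosen below, define
\begin{align*}
 f(x)&=9\eps\Big[r\Gamma(t/r)+\lambda\chi(t/r)H(z)
   +\frac\lambda2\|z\|^2\Big],\\
 f(x;\xi)&=f(x)+\widetilde Q(x;\xi)+\varsigma\int_0^ta(w)\,dw,\qquad
 \widetilde Q(x;\xi)=9\eps\lambda\chi(t/r)Q(z;\xi).
\end{align*}
The oracle is unbiased. Since $f(0)=0$ and $\Gamma\ge-7/2$, the initial gap is
at most $9\eps r(7/2+4)\le\Delta$.

For $t\le3r$ we have $\partial_tf=9\eps(\Gamma'+\chi'H/M)\le-9\eps$. For
$t\ge3r$, the gradient in the other variables is $9\eps(\nabla H(z)+z)$. By
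Lemma~\ref{lem:chain}(iii), $\|\nabla f(x)\|\ge3\eps$ whenever $z\in U_M$. By
Lemma~\ref{lem:chain}(iv), Lemma~\ref{lem:hide} applies. Averaging over the
$\mu_i$ shows that, for any algorithm with at most $Mn/(1024\pi)$ rounds, some
choice of the $\mu_i$ gives the probability bound of the theorem. It remains
to choose $M$, $\nu$ and $a$, and to verify the assumptions.

Parts (i) and (ii) of Lemma~\ref{lem:chain}, together with
$1/r\le\sqrt M/r\le1/\lambda$, give an absolute $C_0\ge1$ such that
\begin{equation}\label{eq:C0}
\begin{aligned}
 |\partial_tf|&\le C_0\eps,&\qquad \|\nabla^2f\|&\le C_0\eps/\lambda,\\
 \|\nabla\widetilde Q\|&\le C_0\eps W\mathbf 1_{t\ge2r},&
 \|\nabla^2\widetilde Q\|&\le C_0\eps W\mathbf 1_{t\ge2r}/\lambda .
\end{aligned}
\end{equation}
Set $c_1=1/(40C_0^2)$, $c=c_1/70$ and $r_0=c_1r=c\Delta/\eps$. Let
$s_0=\sigma(r_0)$ for P, and $s_0=\min\{\sigma(r_0),\phi(r_0)\}$ for E. Put
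$s=\eps+s_0$. Let $u=\eps$ for P, and $u=s$ for E. Choose
\[
 \nu=\frac{s_0}{4C_0\eps},\qquad M=\lfloor2r_0\kappa(u)\rfloor .
\]
By \eqref{eq:W}, $n/\pi\ge(s/(9C_0\eps))^q$. If $M\ge1$, then
$M\ge(1+r_0\kappa(u))/2$, so $Mn/(1024\pi)\ge c_p\cN_{\rm X}(r_0)$. Moreover,
\begin{equation}\label{eq:lambda}
 1/\lambda\le2c_1\kappa(u),\qquad
 \|\nabla\widetilde Q\|_p\le(s_0/4)\mathbf 1_{t\ge2r}.
\end{equation}
For $p=2$, the second bound holds for every sample, and so do the noise bounds
below.

\paragraph{Step 2: population smoothness.} Take $a=0$. The hypothesis
$\eps^2\le c\ell(0)\Delta$ gives $M\ge1$. The noise vanishes for $t<2r$ and is
at most $s_0\le\sigma(\|x\|)$ otherwise, so N holds. Also
$\|\nabla^2f\|\le2C_0c_1\ell(\eps)\le\ell(0)$, so P holds.

\paragraph{Step 3: the noise ramp.} Now let ${\rm X}={\rm E}$ and $M\ge1$.
Take
\[
 a(t)=\tfrac12\min\big\{s_0,\ \phi(c_1(t-r)_+)\big\}.
\]
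This function is nondecreasing and Lipschitz. It equals $\sigma(0)/2$ for
$t\le r$ and $s_0/2$ for $t\ge2r$. Almost everywhere,
$a'\le\frac{c_1}2\ell(2a)\le c_1\ell(a)$. The noise is $\sigma(0)/2$ for
$t\le r$. For $t>r$ it is at most $3s_0/4\le\sigma(\|x\|)$. Thus N holds.

\paragraph{Step 4: expected smoothness.} Take points $x,x'$ with first
coordinates $t\ge t'$. By \eqref{eq:C0} and the monotonicity of $a$,
\[
 \|\nabla f(x;\xi)-\nabla f(x';\xi)\|\le\Lambda\|x-x'\|,\qquad
 \Lambda=\frac{C_0\eps}\lambda(1+W\mathbf 1_{t\ge2r})+c_1\ell(a(t)).
\]
If $t<2r$, we use $\eps\kappa(s)\le\ell(\eps)$. If $t\ge2r$, then
$s=\eps+2a(t)$, and $\eps(1+\nu)\kappa(s)\le\ell(s)\le2\ell(\eps+a(t))$. In
both cases \eqref{eq:lambda} gives
\begin{equation}\label{eq:Lambda}
 \|\Lambda\|_p\le5C_0c_1\,\ell(\eps+a(t))=\frac{\ell(\eps+a(t))}{8C_0}.
\end{equation}
For each $(J,b)$, at least one sign $\varsigma$ gives
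$|\partial_tf(x;\xi)|\ge a(t)$. Subadditivity and $\ell(\eps)\le2\ell(0)$ give
$\ell(\eps+a(t))\le3\ell(a(t))$. Therefore
\[
 \big\|\ell(\|\nabla f(x;\xi)\|)\big\|_p\ge\tfrac12\ell(a(t))
 \ge\tfrac16\ell(\eps+a(t))\ge\|\Lambda\|_p .
\]
This proves E. The required finiteness holds because $\xi$ takes finitely many
values.

If $p=2$, then $\Lambda$ is constant in $\xi$. By \eqref{eq:C0} and
\eqref{eq:lambda}, every sample has $\|\nabla f(x;\xi)\|\ge a(t)/2-C_0\eps$.
Hence
\[
 \ell(\eps+a(t))\le\ell\big(2\|\nabla f(x;\xi)\|+3C_0\eps\big)
 \le2\ell(\|\nabla f(x;\xi)\|)+6C_0\ell(0)
 \le8C_0\,\ell(\|\nabla f(x;\xi)\|).
\]
With \eqref{eq:Lambda} this gives $\Lambda\le\ell(\|\nabla f(x;\xi)\|)$, so
every sample loss satisfies P.

\paragraph{Step 5: the case $M=0$.} Here ${\rm X}={\rm E}$ and
$r_0\ell(s)<s/2$, so $\cN_{\rm E}(r_0)\le\frac32(s/\eps)^q$. Since
$\sigma(0)\le s_0\le\phi(r_0)$,
\[
 r_0\ge\int_{\sigma(0)}^{s_0}\frac{dv}{\ell(v)}
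 \ge\frac{s_0-\sigma(0)}{\ell(s)},
 \qquad\text{and hence}\qquad s\le2(\eps+\sigma(0)).
\]
We use a different instance, with a single hidden vector. Take
$\nu=\sigma(0)/(9\eps)$, $\lambda=9\eps/\ell(0)$, $x=\lambda z\in\R^D$, and
\[
 f(x;\xi)=9\eps\lambda\big(\tfrac12\|z\|^2-\langle w_1,z\rangle\big).
\]
Every sample is $\ell(0)$-smooth. The gradient error has norm $9\eps W$, so N
holds. The gap is $81\eps^2/(2\ell(0))\le\Delta$, and
$\nabla f(x)=9\eps(z-\mu_1)$. If $\|z-\mu_1\|<1/3$, then
$y_1>(2/3)/(5/3)>1/8$. So $\|\nabla f\|\ge3\eps$ on $U_1$.
Lemma~\ref{lem:hide} with one link gives the conclusion for up to
$n/(1024\pi)$ rounds. By \eqref{eq:W}, $n/\pi\ge(s/(38\eps))^q$. \qed

\subsection{Proof of Proposition~\ref{prop:adapt}}
We use a rare-sample comparison, in the spirit of \cite{price}. Let
$r=1/(8\eps)$, and define $f_0$ on $\R$ by $f_0(0)=0$ and
$f_0'(t)=-4\eps\min\{1,(2-t/r)_+\}$. Its gap is $3/4$, and $f_0'$ is Lipschitz
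with constant $32\eps^2\le1/2$. With the exact oracle, $e_0\le\eps$ forces
$\mathbb P(\widehat x>r)\ge3/4$.

Now let $b$ be Bernoulli$(\pi)$ with $\pi=1/(4T)$, and put
$f(t;b)=f_0(t)+bt^2/(4\sqrt\pi)$. The gap is at most $3/4$, the variance is at
most $t^2/4$, and E holds with $\ell\equiv1$. With probability at least $3/4$
all $T$ samples have $b=0$, and the run is then the same as on $f_0$. So
$\widehat x>r$ with probability at least $1/2$. For $t>r$,
\[
 f'(t)=f_0'(t)+\frac{t}{4\sqrt T}\ge\frac1{32\eps\sqrt T}-4\eps .
\]
This gives the bound on $e_1$. \qed

\section{Proofs of the Corollaries}\label{app:cor}
Both follow from \eqref{eq:minimax}, which applies for small $\eps$ because
$\ell$ is continuous at zero.

\paragraph{Corollary~\ref{cor:bg}.} Since $\ell(v)\to\infty$, we have
$\phi(r)/r\to\infty$. Thus $\min\{\sigma,\phi\}=\sigma$ at both radii in
\eqref{eq:minimax} when $\eps$ is small. At both radii, $\eps+\sigma(r)$ is
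within an absolute factor of $\eps+G+B\Delta/\eps$. The formula for
$T^*_{\rm E}$ follows from $\cN_{\rm E}(r)=(s^2+rs\ell(s))/\eps^2$. The formula
for $T^*_{\rm P}$ follows because $1+r\kappa(\eps)$ is within an absolute
factor of $L_0\Delta/\eps^2$.

\paragraph{Corollary~\ref{cor:growth}.} For $\alpha<1$, as $v\to\infty$,
$\int_G^vdw/\ell(w)\sim v^{1-\alpha}/((1-\alpha)L_1)$. Hence
$\phi(r)=\Theta(r^{1/(1-\alpha)})$. For $\alpha=1$,
$\phi(r)=(G+L_0/L_1)e^{L_1r}-L_0/L_1$. Let $r=\Theta(\Delta/\eps)$.

In (i), under P we have $s=\Theta(\eps^{-\beta})$ and
$r\kappa(\eps)=\Theta(\eps^{-2})$. Under E we have
$s=\Theta(\eps^{-\bar\beta})$ and
$1+r\kappa(s)=\Theta(\eps^{-1+(1-\alpha)\bar\beta})$. In (ii) with $\alpha<1$,
the same computation applies with $\bar\beta=1/(1-\alpha)$. With $\alpha=1$,
$\log\cN_{\rm E}(r)=qL_1r+\Ocal(\log(1/\eps))$. \qed

\end{document}
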